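# How Far the Extremality of the BSC Extends under Repeated Polarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among binary-input channels with a given value of Gallager's $E_0(\rho)$, $1\le\rho\le2$, the BEC is the worst and the BSC is the best for both one-step polarization transformations. The statement about the BEC extends to any number of steps. We show that the statement about the BSC does not. At $\rho=1$ it fails at every noise level, and no finite family of channels can take the place of the BSC. We then ask how small $q$ must be for the synthesized channels of BSC$(q)$ to have cut-off rates at least those obtained from any channel whose $E_0(\rho)$ is at most that of BSC$(p)$. As $p\to0$, the threshold is $(2\pi+o(1))\,p/\ln(1/p)$ for $\rho=1$. It is of order $p^{2/(1+\rho)}$ for $0<\rho<1$, and it lies between $c_\rho p$ and $(1-c_\rho)p$, with $c_\rho>0$, for $\rho>1$. When the combined channels may differ, the threshold at $\rho=1$ is of order $p^{3/2}$.

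## I. Introduction

Gallager's function $E_0(\rho,W)$ [2], evaluated for uniform inputs, summarizes a channel by one number for each $\rho$. Its slope at $\rho=0$ is the symmetric capacity, and its value at $\rho=1$ is the cut-off rate. A polar code [3] depends on the channel through the synthesized channels $W^s$, obtained by applying the minus and plus transformations in the order given by a sign sequence $s$. We ask how much one value of $E_0$ says about these channels.

For one step, the answer is due to Alsan [1], who extended the extremes of information combining [4] to every $\rho\ge0$. The binary erasure channel (BEC) and the binary symmetric channel (BSC) are the two extremes. For $\rho\in[1,2]$ they keep the same roles under both transformations: the BEC is the worst and the BSC is the best. Later work on Rényi entropies [5], [6] also treats a single step.

The erasure half of this result can be iterated, because the transforms of a BEC are again BECs. At $\rho=1$ this makes polar codes designed for the BEC universal [3], [7]. Recently the BEC was shown to maximize the conditional entropy of every binary linear code among symmetric channels with a given cut-off rate [8].

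The other half cannot be iterated in the same way, since the plus transform of a BSC is not a BSC. Let $q_\rho(p)$ be the largest crossover probability whose synthesized channels all have cut-off rates at least those obtained from every $W$ with $E_0(\rho,W)\le E_0(\rho,\mathrm{BSC}(p))$. If the BSC stayed extremal, we would have $q_1(p)=p$. The best earlier bounds known to us come from comparisons with erasure channels, as in [7], [9], and give
$$(4+o(1))\,p^2\le q_1(p)\le p .$$

In this paper we show that $q_1(p)<p$ for every $p\in(0,\frac12)$, and that no finite family of channels is extremal (Theorem 1). Our main result (Theorem 2) is
$$q_1(p)=(2\pi+o(1))\,\frac{p}{\ln(1/p)}\qquad(p\to0).$$
Theorem 3 gives the order of $q_\rho(p)$ for all other $\rho>0$, and Theorem 4 treats non-identical channels at $\rho=1$.

The reason for the failure is that two outputs of a BSC can cancel exactly. A channel whose likelihood ratios are spread over many scales rarely suffers such a cancellation. The cut-off rate of $W^+$ does not register this advantage, but a subsequent run of minus steps does. The matching bound shows that, to first order, no other mechanism does better.

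### A. Definitions

All channels have binary input and finite output alphabet, and inputs are uniform. We use
$$E_0(\rho,W)=-\log_2\sum_y\Big[\tfrac12W(y|0)^{\frac1{1+\rho}}+\tfrac12W(y|1)^{\frac1{1+\rho}}\Big]^{1+\rho},$$
$$Z(W)=\sum_y\sqrt{W(y|0)W(y|1)},\qquad M(W)=\sum_y\frac{2W(y|0)W(y|1)}{W(y|0)+W(y|1)} .$$
Thus $E_0(1,W)=1-\log_2(1+Z(W))$, and $M(W)$ is the minimum mean-square error in estimating a $\pm1$ input. We write $B_y$ for the BSC with $Z=y$. Throughout, $z=2\sqrt{p(1-p)}$, so that $\mathrm{BSC}(p)=B_z$, and $L=\ln(1/z)$.

The basic transformations are
$$W_{1,2}^-(y_1y_2|u_1)=\tfrac12\sum_{u_2}W_1(y_1|u_1\oplus u_2)W_2(y_2|u_2),$$
$$W_{1,2}^+(y_1y_2u_1|u_2)=\tfrac12W_1(y_1|u_1\oplus u_2)W_2(y_2|u_2).$$
Let $\mathbf W$ be an array of $2^n$ channels and $s$ a sequence of $n\ge0$ signs. We obtain $\mathbf W^s$ by applying the first sign to consecutive pairs, the second sign to consecutive pairs of the results, and so on. If all entries equal $W$, we write $W^s$. Runs of equal signs are written $-^j$ and $+^k$, and we always put $J=2^j$ and $K=2^k$.

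**Definition.** A channel $V$ *dominates* $W$ if $Z(V^s)\le Z(W^s)$ for every $s$. A channel $W$ *beats* a family $\mathcal V$ if for every $\delta>0$ there is an $s$ with $Z(W^s)<\delta$ and $Z(V^s)>1-\delta$ for all $V\in\mathcal V$. For $\rho>0$ and $0<p<\frac12$, let
$$q_\rho(p)=\sup\big\{q\le\tfrac12:\ \mathrm{BSC}(q)\text{ dominates every }W\text{ with }E_0(\rho,W)\le E_0(\rho,B_z)\big\}.$$
Taking $W=B_z$ shows that $q_\rho(p)\le p$.

We need two representations of a channel. First draw $y$ with probability $\frac12(W(y|0)+W(y|1))$, and put
$$D=\frac{|W(y|0)-W(y|1)|}{W(y|0)+W(y|1)},\qquad T=\sqrt{1-D^2}.$$
Here $D$ is the variable called $Z$ in [1]. We call $W$ a *mixture of $r$ BSCs* if $D$ takes at most $r$ values. By [1, Lemmas 1 and 7],
$$2^{\rho-E_0(\rho,W)}=1+(2^\rho-1)\,\mathbb E f(T),\tag{1}$$
where
$$f\big(2\sqrt{u(1-u)}\big)=\frac{\big(u^{\frac1{1+\rho}}+(1-u)^{\frac1{1+\rho}}\big)^{1+\rho}-1}{2^\rho-1},\qquad 0\le u\le\tfrac12,$$
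increases continuously from $f(0)=0$ to $f(1)=1$.

Second, if $Z(W)>0$, draw $y$ with probability $\sqrt{W(y|0)W(y|1)}/Z(W)$. Let $\Lambda$ be $\frac12\ln\frac{W(y|0)}{W(y|1)}$ multiplied by an independent uniform sign. At each such output $\cosh\Lambda=1/T$, so for any function $\psi$,
$$Z(W)\,\mathbb E\,\psi(\cosh\Lambda)=\mathbb E\big[T\psi(1/T);\,T>0\big].\tag{2}$$

**Lemma 1.** Let the variables attached to $W_1$ and $W_2$ be independent, and let $C_i=\cosh\Lambda_i$. Statements involving $\Lambda$ assume $Z>0$.

(a) Every channel has $Z=\mathbb ET$ and $M=\mathbb ET^2=Z\,\mathbb E\operatorname{sech}\Lambda$. Moreover, $Z^2\le M\le Z$ and $Z\,\mathbb E\cosh\Lambda\le1$.

(b) The channel $W_{1,2}^-$ has $D=D_1D_2$ in law, and $1-M=(1-M_1)(1-M_2)$.

(c) The channel $W_{1,2}^+$ has $Z=Z_1Z_2$ and $\Lambda=\Lambda_1+\Lambda_2$ in law, and
$$M=Z_1Z_2\,\mathbb E\frac{C_1C_2}{C_1^2+C_2^2-1}=\mathbb E\frac1{T_1^{-2}+T_2^{-2}-1}\ge M_1M_2 .$$

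*Proof.* Part (a) follows from the definitions, (2) and Jensen's inequality. For (b), note that
$$W_{1,2}^-(y_1y_2|0)\pm W_{1,2}^-(y_1y_2|1)=\tfrac12\prod_{i=1,2}\big(W_i(y_i|0)\pm W_i(y_i|1)\big).$$
For (c), the geometric mean of the two likelihoods of $(y_1,y_2,u_1)$ is $\frac12\prod_i\sqrt{W_i(y_i|0)W_i(y_i|1)}$. The log-likelihood ratios add, with $u_1$ determining the sign of the first. The formulas for $M$ follow from (a), (2) and the identity
$$\tfrac12\operatorname{sech}(a+b)+\tfrac12\operatorname{sech}(a-b)=\frac{\cosh a\cosh b}{\cosh^2a+\cosh^2b-1}.$$
Finally, $T_1^{-2}+T_2^{-2}-1\le T_1^{-2}T_2^{-2}$. ∎

By Lemma 1 and (2), we may identify channels with the same law of $D$. In particular,
$$B_y^{-^j}=B_{y'},\qquad y'^2=1-(1-y^2)^J.\tag{3}$$
With $\epsilon=y^2/2$, the channel $B_y^+$ has
$$T=1\ \text{ with probability }\epsilon,\qquad T=\frac{\epsilon}{1-\epsilon}\ \text{ otherwise}.\tag{4}$$
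Hence $M(B_y^+)\ge y^2/2$.

## II. Extremality Results for Repeated Transformations

### A. Comparing Synthesized Channels

We use the following part of [1, Theorem 1]. For $\rho\ge0$ and given $E_0(\rho,W_1)$ and $E_0(\rho,W_2)$, the value $E_0(\rho,W_{1,2}^-)$ is largest for two BSCs and smallest for two BECs. At $\rho=1$ this reads
$$\sqrt{1-(1-Z_1^2)(1-Z_2^2)}\le Z(W_{1,2}^-)\le1-(1-Z_1)(1-Z_2).\tag{5}$$

The next lemma is the known comparison through erasure channels. The recursion for $Z$ is from [3], and the use of $M$ goes back to [10].

**Lemma 2.** If $Z(V)\le m$ and every entry of $\mathbf W$ has $M\ge m$, then $Z(V^s)\le Z(\mathbf W^s)$. In particular, $V$ dominates $W$ if $Z(V)\le M(W)$.

*Proof.* Let $e_s$ be the composition, in the order given by $s$, of the increasing maps $e_-(x)=2x-x^2$ and $e_+(x)=x^2$ on $[0,1]$. Induction with (5) and Lemma 1 gives
$$Z(V^s)\le e_s(m)\le M(\mathbf W^s)\le Z(\mathbf W^s).\qquad ∎$$

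Since $M\ge Z^2$, the channel $B_{z^2}$ dominates every $W$ with $Z(W)\ge z$. This is the bound $(4+o(1))p^2$ quoted in the introduction.

Examining a short prefix to show that two polar codes are not nested is the method of [7], [9]. We use it in the following form.

**Lemma 3.** If $M(W^s)<\inf_{V\in\mathcal V}M(V^s)$ for some $s$, then $W$ beats $\mathcal V$. Consequently, if $V$ dominates $W$, then $M(V^s)\le M(W^s)$ for all $s$.

*Proof.* Choose $0<b<a\le1$ with $M(W^s)\le1-a$ and $M(V^s)\ge1-b$ for all $V\in\mathcal V$. Let $s'$ be $s$ followed by $-^j+^k$, where $k$ is chosen so that $(ab)^{-J/2}\le K<2(ab)^{-J/2}$. By Lemma 1,
$$Z(W^{s'})\le(1-a^J)^{K/2}\le\exp\big(-\tfrac12(a/b)^{J/2}\big),$$
$$Z(V^{s'})\ge(1-b^J)^K\ge1-2(b/a)^{J/2}.$$
Now let $j\to\infty$. ∎

The next lemma describes long runs of plus signs and is proved in Appendix A. It rests on the difference between lattice and non-lattice sums that is familiar from exact large-deviation asymptotics [11]. For $Z(W)>0$, put
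$$R_k(W)=\sqrt{2K/\pi}\;M(W^{+^k})/Z(W)^K .$$

**Lemma 4.** (a) If $Z(V)>0$, then $\liminf_kR_k(V)>0$. If $Z(V)=\operatorname{sech}v$ with $v>0$, then $\liminf_kR_k(V)>1/v$.

(b) Let $W$ send its input through the two independent channels $B_{\operatorname{sech}a}$ and $B_{\operatorname{sech}b}$, where $a,b>0$ and $b/a$ is irrational. Then $\limsup_kR_k(W)\le1/a$.

**Proposition 1.** For any two channels, either $V$ dominates $W$ or $W$ beats $\{V\}$.

*Proof.* Suppose that $Z(W^s)<Z(V^s)$ for some $s$. For large $k$, Lemma 4(a) gives $M(V^{s+^k})>Z(W^s)^K\ge M(W^{s+^k})$. Apply Lemma 3. ∎

If $W$ beats $\{V\}$, then by (1) suitable sequences make $E_0(\rho,W^s)$ arbitrarily close to $\rho$ and $E_0(\rho,V^s)$ arbitrarily close to $0$. So a failure of domination is also a failure of the comparison in $E_0(\rho)$, for every $\rho>0$.

### B. Counterexamples at $\rho=1$

**Example.** Let $W$ have four outputs, with
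$$W(\cdot|0)=(64,16,4,1)/85,\qquad W(\cdot|1)=(1,4,16,64)/85 .$$
Then $Z(W)=z=32/85$, and $\Lambda/\ln2$ is uniform on $\{\pm1,\pm3\}$. Hence
$$M(W^+)=\frac{z^2}{16}\Big(4+6\cdot\frac8{17}+4\cdot\frac{32}{257}+2\cdot\frac{128}{4097}\Big)<0.0655 .$$
For the sequence $s=+-^5$, Lemma 1 gives $Z(W^s)\le\sqrt{1-0.9345^{32}}<0.942$. On the other hand, (4) with $\epsilon=z^2/2$ gives
$$Z(B_z^s)=1-(1-\epsilon)^{32}\Big(1-\sqrt{1-\big(1-\tfrac{\epsilon^2}{(1-\epsilon)^2}\big)^{32}}\Big)>0.944 .$$
Thus the BSC already fails to be the best channel at block length $64$.

**Theorem 1.** Let $0<z<1$, and let $\mathcal V$ be a finite family of channels with $Z\ge z$. Then some symmetric channel $W$ with four outputs and $Z(W)=z$ beats $\mathcal V$. Moreover, $q_1(p)<p$ for every $p\in(0,\frac12)$.

*Proof.* Write $z=\operatorname{sech}v$. For $0<a<v$, define $b>0$ by $\cosh a\cosh b=\cosh v$. The ratio $b/a$ is continuous and strictly decreasing in $a$. By Lemma 4(a), we can therefore choose $a$ close to $v$ so that $b/a$ is irrational and
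$$1/a<\liminf_kR_k(V)\quad\text{for every }V\in\mathcal V\text{ with }Z(V)=z .$$
The channel $W$ of Lemma 4(b) has $Z(W)=z$. For these $V$ and all large $k$, it satisfies
$$M(W^{+^k})<M(V^{+^k}).\tag{6}$$
If instead $Z(V)>z$, then (6) holds for large $k$ because $(Z(V)/z)^K\to\infty$ and $\liminf_k R_k(V)>0$. Lemma 3 now shows that $W$ beats $\mathcal V$.

Finally, take $\mathcal V=\{\mathrm{BSC}(p)\}$ and fix a $k$ satisfying (6). By continuity, (6) also holds for $V=\mathrm{BSC}(q)$ with $q$ near $p$. None of these channels dominates $W$, so $q_1(p)<p$. ∎

### C. The Threshold at $\rho=1$

**Theorem 2.** As $p\to0$,
$$q_1(p)=(2\pi+o(1))\,\frac{p}{\ln(1/p)} .$$

The proof uses two lemmas. The first determines asymptotically the least value of $M(W^+)$ for a given small $Z(W)$. It is proved in Appendix B.

**Lemma 5.** (a) If $Z=Z(W)>0$ and $0<\theta<\frac12$, then
$$M(W^+)\ge\frac{\pi(1-2\theta)^2Z^2}{1+2\ln(1/\theta)+2\ln(1/Z)} .$$

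(b) Let $0<z<1$, $n\ge1$ and $h=L/n$. There is a symmetric channel $U_n$ with $Z(U_n)=z$ whose variable $\Lambda$ is uniform on $\{ih:|i|\le n\}$. It satisfies
$$M(U_n^+)\le\frac{(\pi+h)z^2}{2L}.$$

The second lemma disposes of sequences with no plus sign or with a late first plus sign.

**Lemma 6.** (a) If every entry of $\mathbf W$ has $Z\ge\zeta$, then $Z(B_\zeta^{-^j})\le Z(\mathbf W^{-^j})$.

(b) For every $\tau>0$ there is a $\kappa(\tau)\in(0,1)$ with the following property. Suppose that every entry of $\mathbf W$ has $M\ge m$, that $Jm\ge\tau$, and that $\zeta^2\le\kappa(\tau)m$. Then $Z(B_\zeta^s)\le Z(\mathbf W^s)$ for every $s$ beginning with $-^j+$.

*Proof.* Part (a) follows from (3) and (5).

For (b), put $\omega=1-(1-e^{-\tau})^2<1$ and choose $\kappa\in(0,1)$ with $\omega^{1-\kappa}2^\kappa\le1$. The number $u=(1-m)^J$ is at most $e^{-\tau}$, so $u(2-u)\le\omega$ and
$$u(2-u)=\big(u(2-u)\big)^{1-\kappa}(2-u)^\kappa u^\kappa\le u^\kappa .$$
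Since $1-\kappa m\ge(1-m)^\kappa$, we get
$$Z(B_\zeta^{-^j+})=1-(1-\zeta^2)^J\le1-u^\kappa\le(1-u)^2 .$$
By Lemma 1, every entry obtained from $\mathbf W$ after the steps $-^j+$ has $M\ge(1-u)^2$. Apply Lemma 2. ∎

*Proof of Theorem 2.* We show that the threshold for $\zeta^2$, where $B_\zeta$ is the dominating channel, is $(\pi+o(1))z^2/L$. The theorem then follows from $\zeta^2\sim4q$, $z^2\sim4p$ and $L\sim\frac12\ln(1/p)$.

*Upper bound.* Suppose that $B_\zeta$ dominates every channel with $Z\ge z$. By (4) and Lemma 3, $\zeta^2/2\le M(B_\zeta^+)\le M(U_n^+)$ for all $n$. Letting $n\to\infty$ in Lemma 5(b) gives $\zeta^2\le\pi z^2/L$.

*Lower bound.* For $L>2$, put
$$\lambda=\frac{\pi(1-2/L)^2}{1+2\ln L+2L}\sim\frac{\pi}{2L}.$$
Lemma 5(a) with $\theta=1/L$ shows that every channel $V$ satisfies
$$M(V^+)\ge\lambda Z(V)^2\qquad\text{if }Z(V)\ge z,\tag{7}$$
$$M(V^+)\ge\tfrac\lambda2Z(V)^2\qquad\text{if }Z(V)\ge z^2.\tag{8}$$

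Fix $\eta\in(0,1)$, and fix $\ell=2^i$ with $(1-\eta)(1+2/\sqrt\ell)\le1$. Take $z$ so small that
$$2\lambda\le\kappa(\eta),\qquad\ell\lambda\le\eta,\qquad8\ell^2\lambda\le1,$$
and set $\zeta^2=2(1-\eta)^3\lambda z^2$. As $\eta$ is arbitrary, it suffices to prove that $Z(B_\zeta^s)\le Z(W^s)$ for every $s$ and every $W$ with $Z(W)\ge z$.

Since $\zeta\le z$, Lemma 6(a) covers sequences without a plus sign. Otherwise, write $s$ as $-^j+$ followed by a sequence $s'$. If $Jz^2\ge\eta$, Lemma 6(b) applies with $m=z^2$.

Assume then that $Jz^2<\eta$. Put $V=W^{-^j}$ and $y=Z(V)$. By (5), $y\ge z$ and
$$y^2\ge1-(1-z^2)^J\ge Jz^2(1-Jz^2)\ge(1-\eta)Jz^2 .$$
Let $B=B_\zeta^{-^j}$ and $\epsilon=Z(B)^2/2$. By (3), $B$ is a BSC and
$$\epsilon\le J\zeta^2/2\le(1-\eta)^2\lambda y^2.\tag{9}$$
It remains to compare $B^{+s'}$ with $V^{+s'}$. There are two cases.

*Case 1: $s'$ begins with $i$ minus signs.* The variable $D$ of $B^{+-^i}$ is a product of $\ell$ independent copies of that of $B^+$. By (4), some factor vanishes with probability at most $\ell\epsilon$. If none does, then $T\le\sqrt\ell\,\epsilon/(1-\epsilon)\le2\sqrt\ell\,\epsilon$. With (9), this gives
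$$Z(B^{+-^i})\le\ell\epsilon\,(1+2/\sqrt\ell)\le(1-\eta)\ell\lambda y^2 .$$
On the other hand, (7) and Lemma 1(b) give
$$M(V^{+-^i})\ge1-(1-\lambda y^2)^\ell\ge\ell\lambda y^2(1-\ell\lambda)\ge(1-\eta)\ell\lambda y^2 .$$
Lemma 2 handles the remaining signs.

*Case 2: the initial run of minus signs in $s'$ has length $i'<i$.* By (5), a minus step does not decrease $Z$ and at most doubles it. Therefore
$$Z(B^{+-^{i'}})\le2\ell\epsilon\le2\ell\lambda y^2\le y^2\le Z(V^{+-^{i'}}).$$
If $s'$ ends here, we are done. Otherwise the next sign is a plus. Since $y^2\ge z^2$, inequality (8) gives
$$Z(B^{+-^{i'}+})\le4\ell^2\lambda^2y^4\le\tfrac\lambda2y^4\le M(V^{+-^{i'}+}).$$
Lemma 2 again handles the remaining signs. ∎

The channels $U_n$ mix many BSCs. This cannot be avoided.

**Corollary 1.** Let $r\ge1$ and $0<z<e^{-\pi r}$. Some symmetric channel with $Z=z$ beats the family of all mixtures of $r$ BSCs with $Z\ge z$.

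*Proof.* For such a mixture $V$, the symmetric variable $\Lambda$ takes at most $2r$ values. Hence $\Pr(\Lambda_1+\Lambda_2=0)\ge1/(2r)$, and $M(V^+)\ge z^2/(2r)$ by Lemma 1. Since $L>\pi r$, this exceeds $M(U_n^+)$ for large $n$. Apply Lemma 3. ∎

**Remark.** The exceptional indices form a positive fraction of all indices. Take $n=\lceil L\rceil$ with $L\ge1$, so that $\frac12\le h\le1$. Let $I$ denote symmetric capacity and $h_2$ the binary entropy function. By (2),
$$1-I(U_n^+)=z^2\,\mathbb E\,\varphi(\Lambda_1+\Lambda_2),\qquad\varphi(x)=\cosh x\cdot h_2\Big(\frac1{1+e^{2x}}\Big).$$
The function $\varphi$ decays exponentially, and each value of $\Lambda_1+\Lambda_2$ has probability at most $1/(2n+1)$. So $1-I(U_n^+)=O(z^2/L)$, whereas $1-I(B_z^+)\ge z^2/2$ by (4). Apply the polarization theorem [3] to $U_n^+$ and $B_z^+$. In the limit of large block length, the fraction of indices that are good for $U_n$ and bad for $\mathrm{BSC}(p)$ is at least $\frac12\big(I(U_n^+)-I(B_z^+)\big)\ge(1-o(1))p$, as $p\to0$.

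### D. Other Values of $\rho$ and Non-Identical Channels

We now constrain $W$ by $E_0(\rho,W)$ with $\rho\ne1$. The synthesized channels are still compared by their cut-off rates, as in the definition of $q_\rho$.

**Theorem 3.** Fix $\rho>0$ with $\rho\ne1$. There is a $c_\rho>0$ such that, for all sufficiently small $p$,
$$c_\rho\,p^{2/(1+\rho)}\le q_\rho(p)\le c_\rho^{-1}p^{2/(1+\rho)}\qquad\text{if }\rho<1,$$
$$c_\rho\,p\le q_\rho(p)\le(1-c_\rho)\,p\qquad\text{if }\rho>1 .$$

*Proof.* Put $\gamma=2/(1+\rho)$ and $\bar\gamma=\max(\gamma,1)$. All constants depend only on $\rho$. For the function $f$ in (1), the ratio $f(t)/t^\gamma$ has a finite positive limit as $t\to0$. It is therefore bounded between two positive constants on $(0,1]$.

*Lower bounds.* Let $E_0(\rho,V)\le E_0(\rho,B_y)$. Then $\mathbb Ef(T)\ge f(y)$, so $\mathbb ET^\gamma\ge cy^\gamma$ for some $c>0$. We claim that, for some $c_1\in(0,1]$,
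$$M(V)\ge c_1y^2,\qquad Z(V)\ge c_1y^{\bar\gamma},\qquad M(V^+)\ge c_1y^{2\bar\gamma}.\tag{10}$$
The first two bounds follow from Jensen's inequality and $T\le1$. For the third, Lemma 1(c) gives $M(V^+)\ge\frac12u^2\Pr(T>u)^2$ for $0<u<1$. With $w=\sqrt{2M(V^+)}$, it follows that
$$\mathbb ET^\gamma\le\int_0^1\gamma u^{\gamma-1}\min(1,w/u)\,du\le\begin{cases}w^\gamma/(1-\gamma),&\gamma<1,\\ \gamma w/(\gamma-1),&\gamma>1.\end{cases}$$
This proves (10).

Now let $E_0(\rho,W)\le E_0(\rho,B_z)$, and set
$$\zeta^2=c_2z^{2\bar\gamma},\qquad c_2=\min\{c_1^2,\ c_1\kappa(c_1),\ c_1/4\}.$$
Lemma 6(a) covers sequences without a plus sign. Suppose that $s$ begins with $-^j+$. If $Jz^2\ge1$, Lemma 6(b) applies with $m=c_1z^2$ and $\tau=c_1$.

If $Jz^2<1$, we iterate [1, Theorem 1] for the minus transformation and use (3). This gives $E_0(\rho,W^{-^j})\le E_0(\rho,B_y)$, where $y^2=1-(1-z^2)^J\ge Jz^2/2$. By (10) and $1\le\bar\gamma<2$,
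$$M(W^{-^j+})\ge c_1(Jz^2/2)^{\bar\gamma}\ge J\zeta^2\ge Z(B_\zeta^{-^j+}),$$
and Lemma 2 applies. So $B_\zeta$ dominates $W$, and $q_\rho(p)\ge\zeta^2/4$. Since $z^2\ge2p$, both lower bounds follow.

*Upper bound for $\rho<1$.* By (1), the BEC with erasure probability $f(z)$ has the same $E_0(\rho)$ as $B_z$. If $B_\zeta$ dominates it, then $\zeta\le f(z)=O(z^\gamma)$. Hence $q_\rho(p)=O(p^\gamma)$.

*Upper bound for $\rho>1$.* As $t\to0$,
$$g(t):=\tfrac12(\cosh2t+\operatorname{sech}2t)=1+O(t^4),\qquad(\cosh\gamma t)^{2/\gamma}=1+\gamma t^2+O(t^4).$$
We can therefore fix $t,\beta>0$ with $\beta^\gamma\cosh\gamma t>1$ and $\beta^2g(t)<1$. For small $z$, let $W$ be the mixture of two BSCs with $T=\beta ze^{\pm t}$, the two signs being equally likely. As $z\to0$, Lemma 1(c) and the behaviour of $f$ at $0$ give
$$\frac{\mathbb Ef(T)}{f(z)}\to\beta^\gamma\cosh\gamma t>1,\qquad\frac{2M(W^+)}{z^2}\to\beta^2g(t)<1 .$$
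So for small $z$ we have $E_0(\rho,W)<E_0(\rho,B_z)$ and $2M(W^+)\le(1-c)z^2$, with $c>0$ fixed. If $\mathrm{BSC}(q)$ dominates $W$, then (4) and Lemma 3 give $q(1-q)\le(1-c)p(1-p)$. For $q\le p$, this implies $q\le(1-c)p$. ∎

The one-step theorem of [1] allows the two combined channels to differ. Accordingly, let $\tilde q(p)$ be the supremum of the $q\le\frac12$ such that $Z(\mathrm{BSC}(q)^s)\le Z(\mathbf W^s)$ for every $s$ and every array $\mathbf W$ whose entries all have $Z\ge z$.

**Theorem 4.** As $p\to0$, $\tilde q(p)=\Theta(p^{3/2})$.

*Proof.* For the upper bound, let the entries alternate between the BEC with erasure probability $z$ and $B_z$. The BEC has $\Lambda=0$. After one plus step, all entries therefore equal a channel $V$ with $M(V)=z^3$. An admissible $B_\zeta$ must have $B_\zeta^+$ dominating $V$. By (4) and Lemma 3, $\zeta^2\le2z^3$.

For the lower bound, suppose that $Z_1,Z_2\ge y>0$. Since $C_i\ge1$ and $\mathbb EC_i\le1/Z_i$, Lemma 1(c) and Jensen's inequality give
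$$M(W_{1,2}^+)\ge Z_1Z_2\,\mathbb E\frac1{C_1+C_2}\ge\frac{y^3}2.\tag{11}$$
Set $\zeta^2=\min\{\frac16,\kappa(1)\}\,z^3$. Lemma 6, with $m=z^2$ and $\tau=1$, covers sequences without a plus sign and sequences beginning with $-^j+$ for which $Jz^2\ge1$.

If $Jz^2<1$, then by (5) every entry has $Z^2\ge Jz^2/2$ after the steps $-^j$. By (11), after the next plus step every entry has
$$M\ge\tfrac12(Jz^2/2)^{3/2}\ge Jz^3/6\ge J\zeta^2\ge Z(B_\zeta^{-^j+}).$$
Lemma 2 completes the proof. ∎

## III. Conclusions

For $\rho\in[1,2]$, the two halves of the extremality theorem in [1] behave differently under iteration. The BEC remains the worst channel at every depth. The BSC does not remain the best: it fails for every $p$ when $\rho=1$, and for all small $p$ when $\rho>1$. At $\rho=1$, the comparison is restored by reducing its crossover probability by a factor asymptotic to $\ln(1/p)/(2\pi)$, and no asymptotically smaller factor suffices.

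We have not determined the constants in Theorems 3 and 4. We also do not know whether $q_\rho(p)<p$ holds for $\rho>1$ when the channel is very noisy.

## Appendices

Part A proves Lemma 4, and part B proves Lemma 5.

### Appendix A

*Proof of Lemma 4.* Let $\chi(\omega)=\mathbb E\cos(\omega\Lambda)$ be the characteristic function of the symmetric variable $\Lambda$. By Lemma 1,
$$M(V^{+^k})=Z(V)^K\,\mathbb E\operatorname{sech}(\Lambda_1+\dots+\Lambda_K).$$
Using $\operatorname{sech}x=\frac12\int_{\mathbb R}\operatorname{sech}(\pi\omega/2)\cos(\omega x)\,d\omega$, we obtain
$$R_k=\sqrt{\frac K{2\pi}}\int_{\mathbb R}\operatorname{sech}\Big(\frac{\pi\omega}2\Big)\chi(\omega)^K\,d\omega.\tag{12}$$
The integrand is nonnegative for $k\ge1$.

(a) Let $\sigma^2=\mathbb E\Lambda^2$. Restrict (12) to a fixed neighbourhood of $0$ and substitute $\omega=x/\sqrt K$. Since $\chi(x/\sqrt K)^K\to e^{-\sigma^2x^2/2}$, Fatou's lemma gives $\liminf R_k\ge1/\sigma$, where $1/0=\infty$. This proves the first claim.

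Now let $Z(V)=\operatorname{sech}v$. The function $t\mapsto\cosh\sqrt t$ is strictly convex, so Lemma 1(a) gives
$$\cosh\sigma\le\mathbb E\cosh\Lambda\le\cosh v .$$
If $\sigma<v$, we are done. If $\sigma=v$, then $|\Lambda|=v$ almost surely, and $\chi(\omega)^K=\cos^K(v\omega)$ has period $\pi/v$. Applying Fatou's lemma on disjoint neighbourhoods of $0$ and $\pi/v$ gives
$$\liminf_kR_k\ge\frac1v\Big(1+\operatorname{sech}\frac{\pi^2}{2v}\Big)>\frac1v .$$

(b) Here $\chi(\omega)=\cos(a\omega)\cos(b\omega)$. Split (12) into the intervals $|\omega-n\pi/a|\le\pi/(2a)$, $n\in\mathbb Z$. Recall that $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$. For every $k$, the interval with $n=0$ therefore contributes at most $1/a$, and an interval with $n\ne0$ contributes at most
$$\frac1a\operatorname{sech}\frac{\pi^2(|n|-\frac12)}{2a}.$$
These bounds are summable in $n$. On an interval with $n\ne0$, equality $|\chi|=1$ would require $\omega=n\pi/a$ and $nb/a\in\mathbb Z$, which is impossible. So the maximum of $|\chi|$ there is below $1$, and the contribution of that interval tends to $0$. Dominated convergence gives $\limsup R_k\le1/a$. ∎

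### Appendix B

*Proof of Lemma 5.* (a) Put $A=T^{-2}-1\in[0,\infty]$ and $\phi(t)=\mathbb Ee^{-tA}\in[0,1]$ for $t>0$. By Lemma 1,
$$Z=\mathbb E(1+A)^{-1/2}=\int_0^\infty\frac{e^{-t}\phi(t)}{\sqrt{\pi t}}\,dt,$$
$$M(W^+)=\mathbb E\frac1{1+A_1+A_2}=\int_0^\infty e^{-t}\phi(t)^2\,dt .$$
Split the first integral at $t_0=\theta^2Z^2<1$. The part below $t_0$ is at most $2\sqrt{t_0/\pi}\le2\theta Z$. Applying the Cauchy–Schwarz inequality to the rest gives
$$(1-2\theta)^2Z^2\le\frac{M(W^+)}\pi\int_{t_0}^\infty\frac{e^{-t}}t\,dt\le\frac{M(W^+)}\pi\Big(1+\ln\frac1{t_0}\Big),$$
which is the claim.

(b) For $|i|\le n$, set
$$U_n(i|0)=\frac{ze^{ih}}{2n+1},\qquad U_n(i|1)=\frac{ze^{-ih}}{2n+1}.$$
Under either input these probabilities have the same sum, which is at most $ze^{nh}=1$. Assign the remaining probability to two further outputs that reveal the input. Then $Z(U_n)=z$, and $\Lambda$ is uniform on $\{ih:|i|\le n\}$.

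Each value of $\Lambda_1+\Lambda_2$ lies in $h\mathbb Z$ and has probability at most $1/(2n+1)$. The function $\operatorname{sech}$ is even, decreases on $[0,\infty)$, and has integral $\pi$. Hence
$$M(U_n^+)\le\frac{z^2}{2n+1}\sum_{i\in\mathbb Z}\operatorname{sech}(ih)\le\frac{z^2(1+\pi/h)}{2n+1}\le\frac{(\pi+h)z^2}{2L}.\qquad ∎$$
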